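# The Worst-Case Cost of Lost Orthogonality in Subspace Minimization for Smooth Strongly Convex Functions

Claude

*Autonomous unpublished manuscript*

**Abstract** Limited memory conjugate gradient methods monitor the angle between the gradient and earlier search directions, on the premise that lost orthogonality causes slow convergence. We quantify this premise for smooth strongly convex functions with condition number $\kappa$, in unrestricted dimension. Suppose that each iteration minimizes exactly over a subspace containing the last $m$ gradients. Let $\tau$ bound the cosine of the angle between each gradient and the span of all earlier gradients and steps. For fixed $m$, as $\varepsilon\to0$ and then $\kappa\to\infty$, the worst-case number of iterations for relative accuracy $\varepsilon$ is
$$
\frac{1+o(1)}4\Big(t\kappa+\sqrt{t^2\kappa^2+8\kappa}\Big)\ln\frac1\varepsilon,\qquad t=\frac{\tau^2}{1+m\tau^2},
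$$
uniformly in $\tau\in[0,1]$. Thus the angle test guarantees acceleration exactly when $\tau=O(\kappa^{-1/4})$. For $\tau=0$, the case of exact minimization with unlimited memory, we find the exact linear rate for every $\kappa>1$. This method is strictly slower in the worst case than the optimal first-order methods, by a factor tending to $\sqrt2$.

**Keywords** Subspace minimization · Conjugate gradient method · Limited memory · Orthogonality · Worst-case complexity

**Mathematics Subject Classification** 65K05 · 90C25 · 90C60

## 1 Introduction

We study the problem
$$
\min_{x\in\mathbb R^n}f(x),\tag{1}
$$
where $f$ is $\mu$-strongly convex and its gradient $g$ is $L$-Lipschitz. We denote this class by $\mathcal F_{\mu,L}$ and assume $\kappa=L/\mu>1$. The minimizer is $x^*$, and we write $f_k=f(x_k)$, $g_k=g(x_k)$, $s_k=x_{k+1}-x_k$ and $\Delta_k=f_k-f(x^*)$.

Subspace minimization conjugate gradient (SMCG) methods choose $s_k$ in a small subspace, such as $\operatorname{span}\{g_k,s_{k-1}\}$ [1, 2]. On a quadratic, exact minimization over this plane makes each gradient orthogonal to all earlier directions. On other functions this property is usually lost. Hager and Zhang [3] proposed to detect and repair the loss with a limited memory, and Liu, Dai and Liu [4] brought this technique to SMCG methods. Their algorithm runs a quasi-Newton method in the span $\mathcal S$ of the stored directions until
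$$
\operatorname{dist}(g_k,\mathcal S)\ge\tilde\eta_1\|g_k\|,\tag{2}
$$
with $\tilde\eta_1=0.4$ in their experiments. Their convergence theory does not say how much speed a given amount of orthogonality buys.

The known rates mostly concern two extremes.

*Without global orthogonality*, steepest descent with exact line search has the worst-case factor $((\kappa-1)/(\kappa+1))^2$ [5], and classical conjugate gradient methods need not do better [6, 7]. Kuruzov, Dorofeev and Gasnikov [8] recently constructed functions on which exact subspace methods with a fixed memory have the factor $(1-p/\kappa)^2$, where $p$ depends on the memory.

*With perfect orthogonality*, $O(\sqrt\kappa\ln(1/\varepsilon))$ iterations suffice [6]. Karimi and Vavasis [9] derived from that argument other sufficient conditions for this order. Drori and Taylor [10] showed that exact minimization over the span of all gradients, the *greedy first-order method*, is minimax optimal for smooth convex functions. For strongly convex functions they computed its bounds numerically, and we know of no earlier determination of its rate. The best factor available to a first-order method on $\mathcal F_{\mu,L}$ is $(1-\kappa^{-1/2})^2$ [11, 12, 13].

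How much orthogonality does acceleration require? How does the tolerance in (2) trade against memory? Is perfect orthogonality optimal? We answer these questions for methods that minimize exactly over a subspace containing the last $m$ gradients, when (2) holds for the whole history with $\tilde\eta_1^2=1-\tau^2$. Define
$$
t=\frac{\tau^2}{1+m\tau^2},\qquad N=\frac14\Big(t\kappa+\sqrt{t^2\kappa^2+8\kappa}\Big).\tag{3}
$$
In the following results the worst case is taken over all dimensions.

(i) For fixed $m$, the worst-case iteration count is $(1+o(1))N\ln(1/\varepsilon)$ as $\varepsilon\to0$ and then $\kappa\to\infty$, uniformly in $\tau\in[0,1]$ (Corollary 4.1). Memory and tolerance enter only through $1/t=m+\tau^{-2}$, and the threshold for acceleration is $\tau\asymp\kappa^{-1/4}$.

(ii) For every $\kappa>1$, the exact worst-case linear factor of the greedy first-order method is $1-\theta_\kappa$, where $\theta_\kappa\in(1/\kappa,1)$ solves
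$$
(\kappa\theta-1)^2=2\kappa(1-\theta)(1+\sqrt\theta)\tag{4}
$$
(Theorems 3.2 and 4.2). This factor is strictly larger than $(1-\kappa^{-1/2})^2$.

(iii) Under a sufficient decrease condition alone, $O((\sqrt\kappa+\tau^2\kappa)\ln(1/\varepsilon))$ iterations suffice. The tolerance $\tau^2=1/k$ at iteration $k$ gives acceleration and involves neither $\mu$ nor $L$ (Theorem 3.3).

Our potential functions are adapted from those for accelerated and conjugate gradient methods [12, 14]. The lower bounds use the interpolation theorem of [15], as in [13]. Symmetric trajectories were used for lower bounds in [16], and we borrow from [8] the use of one steepest descent trajectory for many subspace methods.

Section 2 describes the iteration and the basic inequalities. Section 3 proves the upper bounds, and Section 4 constructs the matching examples. Section 5 concludes.

## 2 Subspace minimization with an orthogonality test

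### 2.1 The iteration

Let
$$
\mathcal S_k=\operatorname{span}\{g_j,s_j:0\le j<k\},
$$
and let $P_k$ be the orthogonal projector onto $\mathcal S_k$. Then $x_k\in x_0+\mathcal S_k$.

**Definition 2.1** Let $m\ge1$ and $0\le\tau\le1$. A sequence $x_0,x_1,\dots$, possibly finite, is an *$(m,\tau)$-run* if, for all available indices,
$$
\langle g_{k+1},s_k\rangle=0,\qquad \langle g_{k+1},g_j\rangle=0\quad(k-m<j\le k),\tag{5}
$$
$$
\|P_kg_k\|\le\tau\|g_k\|.\tag{6}
$$

Condition (5) says that $x_{k+1}$ minimizes $f$ on $x_k+\Omega_k$ for some subspace $\Omega_k$ containing $g_k,\dots,g_{k-m+1}$. Condition (6) is the test (2) for $\mathcal S_k$, so it implies (2) for every limited memory. It is vacuous when $\tau=1$. The greedy first-order method, for which $\Omega_k=\operatorname{span}\{g_0,\dots,g_k\}$, generates an $(m,0)$-run for every $m$.

### 2.2 Basic inequalities

In all lemmas and proofs we normalize $L=1$, $x^*=0$ and $f(x^*)=0$. Thus $\mu=1/\kappa$ and $\Delta_k=f_k$. Put
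$$
\beta=\frac{\mu}{1-\mu},\quad X_i=x_i-g_i,\quad G_i=g_i-\beta X_i,\quad \Phi_i=f_i-\frac12\|g_i\|^2-\frac\beta2\|X_i\|^2.\tag{7}
$$
At the minimizer, which has index $*$, the quantities $X_*$, $G_*$ and $\Phi_*$ vanish.

**Lemma 2.1** ([15, Theorem 4]) *A finite family $(x_i,g_i,f_i)$ consists of points, gradients and values of some $f\in\mathcal F_{\mu,1}$ if and only if, for all $i,j$,*
$$
f_j\ge f_i+\langle g_i,x_j-x_i\rangle+\frac12\|g_j-g_i\|^2+\frac\beta2\|X_j-X_i\|^2 .
$$

After expanding the squares, this inequality becomes
$$
\Phi_j\ge\Phi_i+\langle G_i,X_j-X_i\rangle.\tag{8}
$$

Let $w_k=\|(I-P_k)x_0\|$ be the distance from $x^*$ to $x_0+\mathcal S_k$, and let $\omega_k=(w_k^2-w_{k+1}^2)^{1/2}$. Strong convexity gives $\frac\mu2w_0^2\le f_0$ and
$$
f_k\le\langle g_k,x_k\rangle-\frac\mu2\|x_k\|^2.\tag{9}
$$

**Lemma 2.2** *(a) If $\langle g_{k+1},s_k\rangle=0$, then*
$$
f_k-f_{k+1}\ge\max\Big\{\frac12\|g_{k+1}-g_k\|^2,\ \frac\mu2\|s_k\|^2\Big\}.
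$$
*(b) If $z\in x_0+\mathcal S_k$ and $y\in\mathcal S_{k+1}$, then*
$$
\langle y,z\rangle-\frac\mu2\|z\|^2\le\frac\kappa2\|P_ky\|^2+\omega_k\|y-P_ky\|-\frac\mu2w_k^2 .
$$

*Proof* Part (a) follows from Lemma 2.1 and from strong convexity at $x_{k+1}$. For (b), the components in $\mathcal S_k$ contribute at most $\frac\kappa2\|P_ky\|^2$. The remaining component of $z$ is $(I-P_k)x_0$. It has norm $w_k$, and its projection onto $\mathcal S_{k+1}$ has norm $\omega_k$. □

## 3 Convergence analysis

The number $N$ in (3) is the positive solution of
$$
N=\frac{t\kappa}2+\frac{\kappa}{2N}.\tag{10}
$$

**Theorem 3.1** *Let $f\in\mathcal F_{\mu,L}$ and $K=(1+16m^{5/2}\kappa^{-1/2})N+m+1$. Every $(m,\tau)$-run satisfies*
$$
\Delta_{l+1}\le8(1-1/K)^l\Delta_0,\qquad l\ge0 .
$$

*Proof* By (5) and Lemma 2.2(a),
$$
f_k-f_{k+1}\ge\tfrac12\|g_k\|^2+\tfrac12\|g_{k+1}\|^2.\tag{11}
$$
Define $U_k=f_k-\frac12\|g_k\|^2+\frac\mu2w_{k+1}^2$ and $d_k=U_{k-1}-U_k$. Then
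$$
f_{k+1}\le U_k,\qquad U_0\le2f_0,\qquad d_k\ge\|g_k\|^2+\frac\mu2\omega_k^2.\tag{12}
$$

Fix $k$ with $m+1\le k\le l$. Give weight $t$ to each of the indices $k-m,\dots,k-1$, and weight $\lambda=1-mt$ to the index $k$. Note that $\lambda\tau^2=t$. Let $\bar x$ and $\bar g$ be the weighted means of these iterates and of their gradients.

Put $Z=f_{k-m}-f_k$. By (11) and Lemma 2.2(a), these gradients have norm at most $\sqrt{2Z}$, and these iterates form a set of diameter at most $\sqrt{2m\kappa Z}$. Also $\|x_k-\bar x\|\le mt\sqrt{2m\kappa Z}$. The weighted mean of $\langle g_j,x_j-\bar x\rangle$ is therefore at most $4m^{3/2}t\sqrt\kappa\,Z$. Averaging (9), and using the monotonicity of $f_j$ and the convexity of $\|\cdot\|^2$, we obtain
$$
f_k\le\langle\bar g,\bar x\rangle-\frac\mu2\|\bar x\|^2+4m^{3/2}t\sqrt\kappa\,Z.
$$

The vectors $g_{k-m},\dots,g_{k-1},P_kg_k$ are mutually orthogonal. Hence
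$$
\|P_k\bar g\|^2\le t^2\sum_{j=k-m}^{k-1}\|g_j\|^2+\lambda t\|g_k\|^2 .
$$
Moreover,
$$
\omega_k\|\bar g-P_k\bar g\|\le\lambda\omega_k\|g_k\|\le\lambda\Big(\frac{\kappa}{2N}\|g_k\|^2+\frac{N\mu}2\omega_k^2\Big).
$$
We also have $Z\le U_{k-m}-U_k+\frac12\|g_{k-m}\|^2\le\sum_{j=k-m}^kd_j$. Lemma 2.2(b), (10) and (12) now give
$$
U_k\le f_k+\frac\mu2w_k^2\le N\Big(\lambda d_k+t\sum_{j=k-m}^{k-1}d_j\Big)+4m^{3/2}t\sqrt\kappa\sum_{j=k-m}^kd_j.\tag{13}
$$
Since $t\kappa\le2N$, the coefficients on the right sum to at most $K-m-1$.

Let $M_i=\sum_{k=i}^lU_k$. Sum (13) over $i+m+1\le k\le l$, and bound each remaining term of $M_i$ by $U_i$. This yields $M_i\le KU_i$. Consequently $M_{i+1}\le(1-1/K)M_i$, and
$$
M_i\le K(1-1/K)^iU_0.
$$
Put $j=\lfloor K\rfloor$. If $l\ge j$, then $(j+1)U_l\le M_{l-j}$, so $U_l\le(1-1/K)^{l-j}U_0$. If $l<j$, this last inequality is trivial. Finally, $(1-1/K)^{-j}\le4$ because $K\ge2$, and (12) finishes the proof. □

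For $\tau=0$ we can be exact. With $\vartheta=\sqrt\theta$, equation (4) reads
$$
\Big(\frac{\vartheta^2-\mu}{1+\vartheta}\Big)^2=2\mu(1-\vartheta).
$$
On $[\sqrt\mu,1]$ the left side increases from zero and the right side decreases to zero. Thus $\theta_\kappa$ exists and is unique.

**Theorem 3.2** *Let $f\in\mathcal F_{\mu,L}$. Every $(m,0)$-run satisfies $\Delta_{k+1}\le4(1-\theta_\kappa)^{k-1}\Delta_0$ for $k\ge0$.*

*Proof* Write $\theta=\theta_\kappa$, $\vartheta=\sqrt\theta$ and $R=1-\theta$. Define
$$
V_k=\Phi_k+\frac{\beta(1-\vartheta)}2\|P_{k+1}X_k\|^2+\beta\|(I-P_{k+1})X_k\|^2 .
$$
Adding (8) for $(i,j)=(k,k-1)$ and $(k,*)$, with weights $R$ and $\theta$, gives
$$
\Phi_k-R\Phi_{k-1}\le\langle g_k-\beta X_k,\ X_k-RX_{k-1}\rangle .
$$
Split the space into $\mathcal S_k$, $\mathcal S_{k+1}\cap\mathcal S_k^\perp$ and $\mathcal S_{k+1}^\perp$. The vector $g_k$ lies in the second part, and $X_k-X_{k-1}+g_k$ lies in the first. We may therefore write $X_k=(Y,U,W)$ and $X_{k-1}=(Y',U+g_k,W)$. After substitution the terms in $W$ cancel, and
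$$
\begin{aligned}
V_k-RV_{k-1}\le{}&-\frac{\beta(1+\vartheta)}2\|Y-(1-\vartheta)Y'\|^2\\
&-\frac1{1-\mu}\Big(\frac{\mu(1+\vartheta)}2\|U\|^2-(\theta-\mu)\langle U,g_k\rangle+R\|g_k\|^2\Big).
\end{aligned}
$$
By (4), the last bracket is a perfect square. Hence $V_k\le R^kV_0$.

Inequality (8) with $i=*$ gives $\Phi_k\ge0$. It follows that $V_0\le2f_0$ and, by (11),
$$
f_{k+1}\le\Phi_k+\frac\beta2\|X_k\|^2\le\frac{V_k}{1-\vartheta}\le\frac{2V_k}R .\qquad\square
$$

The next bound is less precise, but it requires no subspace minimization and allows the angle to vary.

**Theorem 3.3** *Let $f\in\mathcal F_{\mu,L}$, and let $x_0,x_1,\dots$ be any sequence with $g_k\ne0$ and*
$$
f_k-f_{k+1}\ge\frac{\sigma_k}{2L}\|g_k\|^2,\qquad0<\sigma_k\le1 .
$$
*Put $\tau_k=\|P_kg_k\|/\|g_k\|$. Then*
$$
\Delta_l\le2\Delta_0\prod_{k<l}(1-\theta_k),\qquad \theta_k=\Big(\frac{\tau_k^2\kappa}{\sigma_k}+\sqrt{\frac\kappa{\sigma_k}}\Big)^{-1}.
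$$
*In particular, if $\sigma_k=\sigma$ and $\tau_k^2\le1/k$ for $k\ge1$, then $\Delta_l\le2e^{-(l-H)/(2H)}\Delta_0$, where $H=\lceil\sqrt{\kappa/\sigma}\,\rceil$.*

*Proof* Let $E_k=f_k+\frac\mu2w_k^2$. By (9) and Lemma 2.2(b), $E_k\le\frac\kappa2\tau_k^2\|g_k\|^2+\omega_k\|g_k\|$. Since $\theta_k\tau_k^2+\theta_k^2\le\sigma_k/\kappa$, we get
$$
\theta_kE_k\le\frac\kappa2(\theta_k\tau_k^2+\theta_k^2)\|g_k\|^2+\frac\mu2\omega_k^2\le E_k-E_{k+1}.
$$
Together with $E_0\le2f_0$, this proves the first bound. In the special case, $\theta_k\ge1/(2H)$ for all $k\ge H$. □

**Remark 1** For any method with exact line search, Lemma 2.2(a) allows $\sigma_k=1-\tau_{k+1}^2$ whenever $\tau_{k+1}<1$. Hence a conjugate gradient or quasi-Newton method with exact line search is accelerated as long as its cosines $\tau_k$ stay of order $\kappa^{-1/4}$. In this sense slow convergence does require a loss of orthogonality.

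## 4 Worst-case examples

We construct the data in a Hilbert space, with $x_k=X_k+g_k$ and with each step $s_k$ in the span of the gradients up to $g_k$. The norms of $X_k$ and $g_k$ will be proportional to $\rho^k$ for some $\rho\in(0,1)$, and
$$
\langle G_i,X_j\rangle=\rho^{2j}\Psi(i-j)
$$
for some function $\Psi$. We set $\Phi_k=\langle G_k,X_k\rangle$ and define $f_k$ by (7), so that $f_k=\rho^{2k}f_0$. All inequalities (8), including those with the index $*$, then follow from
$$
\Psi(0)\ge0,\qquad\Psi(\ell)\le\Psi(0)\quad(\ell\in\mathbb Z).\tag{14}
$$
The data of a run of $k$ steps lie in a space of dimension at most $k+2$. Lemma 2.1 therefore realizes them by a function in $\mathcal F_{\mu,1}$ on $\mathbb R^{k+2}$.

### 4.1 A fixed tolerance

**Theorem 4.1** *Fix $m\ge1$, $0<b<1$ and $\delta>0$, and put $\alpha=(1+\delta)(m+1/b)$. For all sufficiently large $\kappa$ and every $k$, there are $f\in\mathcal F_{\mu,L}$ on $\mathbb R^{k+2}$ and an $(m,\sqrt b)$-run $x_0,\dots,x_k$ with*
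$$
s_j=-\frac\alpha Lg_j,\qquad\Delta_j=(1-\alpha/\kappa)^{2j}\Delta_0>0 .
$$

*Proof* We use indicator functions of a renewal process as gradients.

*The gradients.* Take the stationary renewal process on $\mathbb Z$ whose gaps are $m$ plus a geometric variable on $\{1,2,\dots\}$ with parameter $b$. Its mean gap is $1/\bar t$, where $\bar t=b/(1+mb)$. Let $I_k$ indicate a renewal at time $k$, and consider the unit vectors $\gamma_k=I_k/\sqrt{\bar t}$ in $L^2$.

The number $\Gamma_\ell=\langle\gamma_0,\gamma_\ell\rangle$ is the probability of a renewal at $\ell$, given one at $0$. Thus $\Gamma_1=\dots=\Gamma_m=0$, and $\Gamma_\ell\le b$ for $\ell\ne0$. The conditional expectation of $\gamma_k$ given the past is
$$
b(1-I_{k-1}-\dots-I_{k-m})/\sqrt{\bar t}.
$$
Its squared norm is $b^2(1-m\bar t)/\bar t=b$. Hence the projection of $\gamma_k$ onto the span of its predecessors has norm at most $\sqrt b$.

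Set $\rho=1-\alpha\mu$, $g_k=\rho^k\gamma_k$ and $x_k=\alpha\sum_{i\ge k}g_i$. Then $s_k=-\alpha g_k$, and (5) and (6) hold with $\tau=\sqrt b$. It remains to prove (14).

*Two renewal inequalities.* Put $y_k=\gamma_k-\sqrt{\bar t}$ and $C_\ell=\langle y_0,y_\ell\rangle=\Gamma_\ell-\bar t$. These covariances decay geometrically, because the time since the last renewal, capped at $m$, is a finite irreducible aperiodic Markov chain.

Condition on a renewal at $0$, and let $J_\ell$ be the time from $\ell$ to the first later renewal. Wald's identity gives
$$
\frac1{\bar t}\sum_{n=0}^\ell C_n=\mathbb EJ_\ell-1 .
$$
The conditional mean of $J_\ell$ is $1/\bar t$ if $\ell$ is a renewal time, and at most $1/\bar t-1$ otherwise. Also, $J_{\ell-1}\ge2$ unless $\ell$ is a renewal time. For $\ell\ge1$ it follows that
$$
-\frac1{\bar t}\sum_{n=1}^\ell C_n\ge1-\Gamma_\ell,\qquad\frac1{\bar t}\sum_{n=0}^{\ell-1}C_n\ge1-\Gamma_\ell.\tag{15}
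$$

*Interpolation.* The mean of $X_k$ is $\rho^k\sqrt{\bar t}/\beta$, so $G_k$ has mean zero. With $Y_k=\sum_{n\ge k}\rho^ny_n$ and $\hat X_k=\alpha Y_k-\rho^ky_k$, we therefore have
$$
\langle G_i,X_j\rangle=\langle\rho^iy_i-\beta\hat X_i,\ \hat X_j\rangle .
$$
Let $T_\ell=\sum_{n\ge\ell}C_n$ and $\bar C=C_0+2T_1$. Being the sum of a covariance sequence, $\bar C$ is nonnegative. For $\ell=i-j$, put
$$
\xi(\ell)=\rho^{-2j}\langle\rho^iy_i,Y_j\rangle=\sum_{n\ge-\ell}\rho^{2\ell+n}C_n .
$$
Let $\kappa\to\infty$. Geometric decay gives $\sum_n(\rho^{-|n|}-1)|C_n|\to0$. Hence, uniformly in $\ell$,
$$
\xi(\ell)=\bar C\rho^{2\ell}-T_{\ell+1}+o(1)\quad(\ell\ge0),\qquad\xi(-\ell)=T_\ell+o(1)\quad(\ell\ge1),
$$
$$
\rho^{-2j}\langle Y_i,Y_j\rangle=\sum_{n\ge i-j}\xi(n)=\frac{(\bar C+o(1))\,\rho^{2\max\{i-j,0\}}}{1-\rho^2}+O(1).
$$
The other terms of $\rho^{-2j}\langle\hat X_i,\hat X_j\rangle$ are uniformly bounded. Since $\beta\to0$ and $\beta/(1-\rho^2)\to1/(2\alpha)$, we obtain, uniformly in $\ell$,
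$$
\begin{aligned}
\Psi(\ell)&=\tfrac\alpha2\bar C\rho^{2\ell}-\alpha T_{\ell+1}-C_\ell+o(1)&&(\ell\ge0),\\
\Psi(-\ell)&=\alpha T_\ell-C_\ell-\tfrac\alpha2\bar C+o(1)&&(\ell\ge1).
\end{aligned}
$$
Thus $\Psi(0)\to(\alpha/2-1)C_0>0$. For $\ell\ge1$,
$$
\Psi(0)-\Psi(\ell)\ge-\alpha\sum_{n=1}^\ell C_n-(1-\Gamma_\ell)+o(1),
$$
$$
\Psi(0)-\Psi(-\ell)=\alpha\sum_{n=0}^{\ell-1}C_n-(1-\Gamma_\ell)+o(1).
$$
By (15) and $\alpha=(1+\delta)/\bar t$, both are at least $\delta(1-b)+o(1)$. This proves (14) for large $\kappa$. □

**Remark 2** This run is generated by every method that minimizes exactly over subspaces with
$$
g_k\in\Omega_k\subseteq\operatorname{span}\{g_k,\dots,g_{k-m+1},s_{k-1},\dots,s_{k-m+1}\},
$$
because $s_k\in\Omega_k$ and $g_{k+1}\perp\Omega_k$. For $m=2$ this includes the SMCG plane $\operatorname{span}\{g_k,s_{k-1}\}$.

### 4.2 Trajectories for small tolerances

Small values of $\tau$ call for steps with momentum. The following lemma lets us put the required directions into the memory first.

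**Lemma 4.1** *Suppose that a bounded family $(X_i,G_i,\Phi_i)$ satisfies (8). Given a point $x$ and a unit vector $u$, one can add a point $x'$ with gradient $g'$, preserving (8), so that $x'-x$ and $g'$ are positive multiples of $u$.*

*Proof* Take $X'=x+\zeta u$, with $\zeta>0$ so large that $\langle u,X'-X_i\rangle\ge1$ for all $i$. Put
$$
\Phi'=\sup_i\{\Phi_i+\langle G_i,X'-X_i\rangle\},\qquad g'=\gamma u,\qquad x'=X'+g'.
$$
Then $\Phi'+\langle g'-\beta X',X_i-X'\rangle\le\mathrm{const}-\gamma$. For large $\gamma$ this is at most $\Phi_i$ for every $i$. □

Take parameters $0<r<\rho<1$, $b\ge0$ and $a,c\in\mathbb R$. Define
$$
\theta=1-\rho^2,\quad\nu=\frac1{1-r^2},\quad\chi=2m(1-r^{m-1}),\quad B=b+\beta a,\quad D=\frac c{\rho-r}-\nu a .
$$
Assume $b\nu r<1$, let $p=\sqrt{b(1-b\nu r)}$, and put
$$
\begin{aligned}
\psi_0&=BD+\beta(c-1)-1,&\psi_1&=\rho B(1+rD),\\
\psi_2&=\frac a\rho(1+\beta+\beta rD-b\nu r),\quad&\psi_3&=c\Big(1-\frac b{\rho-r}\Big).
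\end{aligned}
$$

**Lemma 4.2** *Suppose that $(1+\chi)b+\nu b^2\le\tau^2$ and*
$$
\frac{\beta c}\theta+\frac B{\rho-r}=1+\beta,\tag{16}
$$
$$
b(\rho-r)(D+b\nu)=p^2\big((1-\rho)\kappa-\rho\chi\big),\tag{17}
$$
$$
0\le\psi_1\le\psi_0,\qquad0\le\psi_2\le\psi_0+\psi_3.\tag{18}
$$
*Then there is $C>0$ such that, for every $k$, some $f\in\mathcal F_{\mu,1}$ on $\mathbb R^{k+2}$ has an $(m,\tau)$-run with $s_j\in\operatorname{span}\{g_0,\dots,g_j\}$ and $\Delta_k\ge C\rho^{2k}\Delta_0>0$.*

*Proof* *The data.* Work in $\ell^2(\mathbb Z)\oplus\mathbb Rv\oplus\mathbb R^{2m+1}$, where $\|v\|=1$ and $(e_j)$ is the standard basis of $\ell^2(\mathbb Z)$. Put
$$
\varphi_k=\sum_{i\ge0}\rho^ie_{k+i},\qquad\pi_k=\sum_{i\ge1}r^{i-1}e_{k-i}.
$$
Choose vectors $z_k\in\mathbb R^{2m+1}$, periodic with period $2m+1$, such that
$$
\|z_k\|^2=\chi p^2,\qquad\langle z_{k+\ell},z_k\rangle=-p^2(1-r^{\ell-1})\quad(1\le\ell\le m).
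$$
They exist because this circulant Gram matrix is diagonally dominant. For $k\ge0$ define
$$
g_k=\rho^k(e_k-b\pi_k+pv+z_k),\qquad X_k=\rho^k\Big(c\varphi_k-e_k+a\pi_k+\frac p\beta v\Big).
$$
Then
$$
x_k=\rho^k\big(c\varphi_k+(a-b)\pi_k+\kappa pv+z_k\big),\qquad G_k=\rho^k\big((1+\beta)e_k-\beta c\varphi_k-B\pi_k+z_k\big).
$$
For $\ell=i-j\ge0$ we have
$$
\langle e_i,\varphi_j\rangle=\rho^\ell,\quad\langle\varphi_i,\varphi_j\rangle=\frac{\rho^\ell}\theta,\quad\langle\pi_i,\pi_j\rangle=\nu r^\ell,\quad\langle\pi_i,\varphi_j\rangle=\frac{\rho^\ell-r^\ell}{\rho-r},
$$
and $\langle\pi_i,e_j\rangle=r^{\ell-1}$ if $\ell\ge1$.

*Interpolation.* These formulas give
$$
\Psi(0)=(1+\beta)(c-1)-\beta c^2/\theta+\beta c-Ba\nu
$$
and, for $\ell\ge1$,
$$
\begin{aligned}
\rho^{-\ell}\Psi(\ell)&=\Big(1+\beta-\frac{\beta c}\theta\Big)c\rho^\ell-Bc\frac{\rho^\ell-r^\ell}{\rho-r}+Br^{\ell-1}-Ba\nu r^\ell,\\
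\rho^{\ell}\Psi(-\ell)&=(1+\beta)ar^{\ell-1}+\beta c\Big(1-\frac c\theta\Big)\rho^\ell-\beta ca\frac{\rho^\ell-r^\ell}{\rho-r}-Ba\nu r^\ell .
\end{aligned}
$$
By (16), they reduce to
$$
\Psi(0)=\psi_0,\qquad\Psi(\ell)=\psi_1(\rho r)^{\ell-1},\qquad\Psi(-\ell)=\psi_2(r/\rho)^{\ell-1}-\psi_3 .
$$
Thus (18) implies (14).

*Orthogonality.* For $1\le\ell\le m$,
$$
\rho^{-2k-\ell}\langle g_{k+\ell},g_k\rangle=-br^{\ell-1}+b^2\nu r^\ell+p^2r^{\ell-1}=0 .
$$
By (17),
$$
\rho^{-2k-1}\langle g_{k+1},s_k\rangle=b(\rho-r)(D+b\nu)-(1-\rho)\kappa p^2+\rho\chi p^2=0 .
$$

*The initial steps.* Adjoin $m$ new orthonormal directions to the space. Apply Lemma 4.1 repeatedly, each time with $x$ equal to the current first point. Use the $m$ new directions first, and then an orthonormal basis of $\operatorname{span}\{\pi_0,v\}\oplus\mathbb R^{2m+1}$.

The added gradients are mutually orthogonal. The $m$ of them that immediately precede $g_0$ are also orthogonal to every $g_k$ with $k\ge0$. Hence (5) holds throughout, and (6) holds at the added points.

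Let $\mathcal W$ be the span of the added gradients. By induction, the gradients preceding $g_k$ span $\mathcal W+\operatorname{span}\{e_0,\dots,e_{k-1}\}$, and this space contains all preceding steps. The projection of $g_k$ onto it has squared norm
$$
\rho^{2k}\big(\nu b^2+(1+\chi)p^2\big)\le\tau^2\|g_k\|^2 .
$$
So (6) holds throughout. The added points do not depend on the length of the run, and renumbering proves the lemma. □

### 4.3 Sharpness of the upper bounds

**Theorem 4.2** *For every $\kappa>1$ there is $C>0$ with the following property. For each $k$, there are $f\in\mathcal F_{\mu,L}$ on $\mathbb R^{k+2}$ and a starting point for which the greedy first-order method satisfies*
$$
\Delta_k\ge C(1-\theta_\kappa)^k\Delta_0>0 .
$$

*Proof* Put $\theta=\theta_\kappa$, $\vartheta=\sqrt\theta$ and $\rho=\sqrt{1-\theta}$. In Lemma 4.2 take
$$
\tau=b=0,\qquad r=\frac{1-\vartheta}\rho,\qquad h=\frac{\theta-\mu}{\mu(1+\vartheta)},\qquad c=h+1,\qquad a=rh .
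$$
Then $\rho-r=\vartheta r$, $r/\rho=1/(1+\vartheta)$ and $r^2\nu=(1-\vartheta)/(2\vartheta)$.

Condition (17) is trivial. The left side of (16) is $\frac\beta\theta(1+h(1+\vartheta))=\beta/\mu=1+\beta$. Next, $rD=(\theta+\mu)/(2\mu\vartheta)$, so (4) gives
$$
\beta h(1+rD)=\frac{(\theta-\mu)^2+2\mu(1+\vartheta)(\theta-\mu)}{2\mu\vartheta(1-\mu)(1+\vartheta)}=\frac1\vartheta .
$$
Therefore
$$
\psi_0=\psi_1=\frac1\vartheta-1,\qquad\psi_2=\frac{h+1/\vartheta}{1+\vartheta},\qquad\psi_3=h+1,
$$
and (18) holds. In the resulting run, $x_j$ lies in $x_0+\operatorname{span}\{g_0,\dots,g_{j-1}\}$ and $g_j$ is orthogonal to this span. So it is the run of the greedy method. □

**Remark 3** At $\theta=1-(1-\kappa^{-1/2})^2$, the left side of (4) equals $4\kappa(1-\theta)$ and exceeds the right side. Hence
$$
1-\theta_\kappa>(1-\kappa^{-1/2})^2\qquad\text{for every }\kappa>1 .
$$
For $\kappa=100$ the two factors are about $0.837$ and $0.810$. As $\kappa\to\infty$, (4) gives $\theta_\kappa\sim\sqrt{2/\kappa}$. In the worst case, the greedy method thus takes asymptotically $\sqrt2$ times as many iterations as the triple momentum method [11], which uses $\mu$ and $L$.

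**Theorem 4.3** *Fix $m\ge1$ and $\delta>0$. There is $\kappa_0$ such that, for all $\kappa\ge\kappa_0$ and $\tau\in[0,1]$, the following holds with some $C>0$ independent of $k$. For each $k$, some $f\in\mathcal F_{\mu,L}$ on $\mathbb R^{k+2}$ has an $(m,\tau)$-run with*
$$
\Delta_k\ge C\Big(1-\frac{1+\delta}N\Big)^k\Delta_0>0 .
$$

*Proof* Otherwise the assertion fails along a sequence with $\kappa\to\infty$ and $\tau\to\tau_\infty$. We consider two cases.

(i) Suppose $\tau_\infty>0$. Then $1/N\sim2(m+\tau_\infty^{-2})/\kappa$. Choose $0<b<\tau_\infty^2$ and $\delta'>0$ with
$$
(1+\delta')(m+1/b)<(1+\delta)(m+\tau_\infty^{-2}).
$$
Theorem 4.1, applied with $b$ and $\delta'$, gives the assertion for all late terms of the sequence. This is a contradiction.

(ii) Suppose $\tau_\infty=0$. Fix $r\in(0,1)$ close to $1$ and $\delta'>0$ such that
$$
(1+\delta')\max\Big\{1+\chi,\frac2{1+r}\Big\}<1+\delta.\tag{19}
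$$
Define $b\ge0$ and $\theta>0$ by
$$
(1+\chi)b+\nu b^2=\tau^2,\qquad\theta\Big(b+\frac{1+r}2\theta\Big)=\frac{2(1+\delta')}\kappa.\tag{20}
$$
Then $b\to0$, $\theta\to0$ and $\Lambda=\theta\kappa\to\infty$. Put $\rho=\sqrt{1-\theta}$ and prescribe
$$
D=\frac{(1-b\nu r)\big((1-\rho)\kappa-\rho\chi\big)}{\rho-r}-b\nu .
$$
This ensures (17), and $D/\Lambda\to1/(2(1-r))$.

The definition of $D$ and equation (16) form a linear system for $(\hat a,\hat c)=(a,c)/\Lambda$. It converges to the nonsingular system
$$
\frac{\hat c}{1-r}-\nu\hat a=\frac1{2(1-r)},\qquad\hat c=1 .
$$
It is therefore solvable for late terms, with $c/\Lambda\to1$ and $a/\Lambda\to(1+r)/2$. By (20), $B\Lambda\to2(1+\delta')$, while $B$, $\beta c$ and $\beta D$ tend to zero. Hence
$$
\psi_0\to\frac{1+\delta'}{1-r}-1,\qquad\psi_1\to\frac{r(1+\delta')}{1-r},\qquad\frac{\psi_2}\Lambda\to\frac{1+r}2,\qquad\frac{\psi_3}\Lambda\to1 .
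$$
In particular $\psi_0-\psi_1\to\delta'$, so (18) eventually holds. Lemma 4.2 then gives runs with factor $1-\theta$.

Finally, $t\le\tau^2=(1+\chi+o(1))b$. By (19) and (20), eventually $\theta(t+\theta)\le2(1+\delta)/\kappa$. Equation (10) says that $N^{-1}(t+N^{-1})=2/\kappa$, so $\theta\le(1+\delta)/N$. This is again a contradiction. □

Since $N\ge\sqrt{\kappa/2}$, the constant of Theorem 3.1 satisfies $K/N\to1$ uniformly in $\tau$ when $m$ is fixed. Theorems 3.1 and 4.3 therefore give the main result.

**Corollary 4.1** *Let $\mathcal I(\varepsilon)$ be the least $k$ such that $\Delta_k\le\varepsilon\Delta_0$ for every $(m,\tau)$-run of $k$ steps on every $f\in\mathcal F_{\mu,L}$, in every dimension. For fixed $m$, both*
$$
\liminf_{\varepsilon\to0}\frac{\mathcal I(\varepsilon)}{N\ln(1/\varepsilon)}\qquad\text{and}\qquad\limsup_{\varepsilon\to0}\frac{\mathcal I(\varepsilon)}{N\ln(1/\varepsilon)}
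$$
*tend to $1$ as $\kappa\to\infty$, uniformly in $\tau\in[0,1]$.*

**Remark 4** The value $\tilde\eta_1=0.4$ in [4] corresponds to $\tau^2=0.84$. For $m=1$ this gives $N\approx0.228\kappa$ for large $\kappa$, against $0.25\kappa$ with no test at all. Passing this test, even against the entire history, thus improves the worst case by less than nine percent.

## 5 Conclusions

For exact subspace minimization on smooth strongly convex functions, with a fixed memory $m$ and a large condition number, the worst-case rate depends on memory and orthogonality only through $m+\tau^{-2}$. No fixed positive tolerance guarantees acceleration. A cosine of order $\kappa^{-1/4}$ does, and so does the parameter-free tolerance $k^{-1/2}$. Perfect orthogonality gives the exact factor $1-\theta_\kappa$, which falls short of the first-order optimum for every $\kappa>1$.

These results have three restrictions. For $\tau>0$ the formula is sharp only as $\kappa\to\infty$. The upper bounds apply the test to the whole history, and the lower bounds use a dimension that grows with the number of steps. Finally, the analysis is in exact arithmetic and concerns what the test guarantees, so it gives no rate for the implementations in [3, 4].
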